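# Worst-Case Instability of Truncated Projection Methods for Structured Sparsity Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the proximal gradient method for least squares with a sum-of-norms penalty, when the proximity operator is replaced by $Q$ steps of Chambolle's semi-implicit iteration, restarted from zero at each outer step. The exact operator is nonexpansive. We show that the truncated operator is nonexpansive for every penalty only when $Q=1$. For large $\theta Q$ its worst-case Lipschitz constant is $e^{\Theta(\theta Q)}$, where $\theta\in(0,1]$ is the normalized inner step-size. The lower bound uses a penalty $\|\mathcal Jf\|_1$ that depends on $Q$ and $\theta$ and has size polynomial in $Q/\theta$. The reciprocal of the Lipschitz constant is a threshold for the contraction factor of the exact outer method. Below it the truncated method always converges to a fixed point, and above it the method cycles on some strongly convex problem. For the weighted group lasso with unrestricted overlaps we prove, without a rate, that the worst-case Lipschitz constant also tends to infinity with $Q$.

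## 1 Introduction

In this paper we determine how much of the convergence theory of iterative projection methods survives when the projection is computed by an inner loop of fixed length.

Many regularization schemes minimize a smooth data term plus a sum of Euclidean norms of linear images of the unknown. Rosasco, Mosci, Santoro, Verri and Villa [10] treat these schemes in a common framework. Their method follows each gradient step with the map $I-\pi_{\lambda K}$, where $\pi_{\lambda K}$ projects on a convex set determined by the penalty. This map is nonexpansive, so a strongly convex data term makes the iteration a contraction. When the projection has no closed form, they compute it by an extension of Chambolle's iteration [3], which they prove convergent. Their Algorithm 4, for overlapping groups, combines the two procedures: each outer step resets the dual variable to zero and performs a prescribed number of inner steps. The contraction theorem of [10] covers only exact projections, and it is natural to ask whether it extends to this algorithm.

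Inexact proximal methods have been studied extensively. Convergence holds under summable errors [6], and rates are known in terms of the error sequence [11, 13]. The cost of using a constant number of inner steps is analyzed in [9]. With a constant error level such bounds give an approximate solution, but do not say whether the iterates converge. Convergence to the minimizer with a fixed number of inner steps is known for projected gradient inner loops with warm starts [8, 5]. Also close to our subject is the literature on differentiating through algorithms. Derivatives of the iterates can have a transient growth phase on quadratic problems [12], and can diverge for the heavy ball method on an objective that is not twice differentiable [2]. We are not aware of earlier lower bounds on the Lipschitz constant of a truncated Chambolle iteration.

In this work we find the order of the logarithm of that constant, uniformly over the step-sizes allowed in [3, 10]. The constant can be exponentially large in the number of inner steps. We then show that it determines which condition numbers guarantee convergence of the outer loop. As the inner loop gets longer, this range shrinks exponentially fast toward condition number one. For the weighted overlapping group lasso the range also shrinks to one, although we obtain no rate. These are worst-case statements, and the examples depend on the length of the inner loop.

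Two ideas in the proofs have precedents. Prescribing a trajectory and then building a problem that produces it is a standard route to counterexamples, see for instance [7]. The instability of coordinate relaxations under unfavorable schedules goes back to [4]. Here the schedule must be generated by the iteration itself, starting from zero.

The paper is organized as follows. Section 2 describes the algorithm and states the two general theorems. Section 3 discusses their consequences for the choice of parameters. Section 4 presents the examples, including the result for overlapping groups, and Section 5 concludes. The proofs are in Appendix A.

## 2 Truncated Projection Algorithm

After fixing the notation, we reduce convergence of the outer loop to a Lipschitz constant, and then estimate that constant.

### 2.1 Setting

All spaces are finite dimensional and Euclidean. Given linear maps $\mathcal J_k:\mathcal H\to\mathcal G_k$, we consider the functional

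$$\|\Psi\beta-y\|^2+\mu\|\beta\|^2+2\tau J(\beta),\qquad J(\beta)=\sum_{k=1}^p\|\mathcal J_k\beta\|, \tag{1}$$

with $\mu\ge0$ and $\tau>0$. We write $\mathcal J=(\mathcal J_1,\dots,\mathcal J_p)$, give $\prod_k\mathcal G_k$ its Euclidean product norm, and set $K=\partial J(0)$.

Let $a\ge b$ be the extreme eigenvalues of $\Psi^T\Psi$, and assume $b+\mu>0$. We always use the outer step-size $\sigma$ of [10, Proposition 4]. With exact projections it gives the contraction factor $L_\sigma$, where

$$\sigma=\frac{a+b}{2}+\mu,\qquad L_\sigma=\frac{a-b}{a+b+2\mu}.$$

The condition number of the smooth part of (1) is $(1+L_\sigma)/(1-L_\sigma)$.

### 2.2 Algorithm

Let $\varphi(v,u)=(v+u)/(1+\|u\|)$. For $g\in\mathcal H$ and $\eta,\lambda>0$, the inner iteration is

$$v^0=0,\qquad u^q=\eta\mathcal J(g/\lambda-\mathcal J^Tv^q),\qquad v_k^{q+1}=\varphi(v_k^q,u_k^q). \tag{2}$$

We call $u_k^q$ the *drive* of block $k$. Each $v_k^q$ stays in the unit ball. Set

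$$P_Q(g)=g-\lambda\mathcal J^Tv^Q,\qquad \theta=\eta\|\mathcal J\mathcal J^T\|.$$

Throughout, $0<\theta\le1$. In this range $P_Q(g)\to(I-\pi_{\lambda K})(g)$ as $Q\to\infty$ [10, Theorem 2].

**Algorithm 1 (truncated projections).** Set $\lambda=\tau/\sigma$ and $\beta^0=0$. For $t\ge1$ compute

$$\beta^t=P_Q\Big(\big(1-\tfrac\mu\sigma\big)\beta^{t-1}+\tfrac1\sigma\Psi^T(y-\Psi\beta^{t-1})\Big).$$

For overlapping groups this is Algorithm 4 of [10], with $Q$ inner updates.

Let $\Lambda_Q(\theta)$ be the supremum of $\operatorname{Lip}(P_Q)$ over all penalties and inner step-sizes with $\eta\|\mathcal J\mathcal J^T\|=\theta$. Since $P_Q-I$ is bounded, $\operatorname{Lip}(P_Q)\ge1$. We record three reductions.

- **Scaling.** Replacing $\mathcal J$ by $\sqrt\eta\,\mathcal J$ and $g$ by $\sqrt\eta\,g/\lambda$ reduces (2) to the case $\eta=\lambda=1$, with the same Lipschitz constant. In particular, this constant does not depend on $\lambda$.
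- **Padding.** If $\eta\|\mathcal J\mathcal J^T\|<\theta$, we can restore equality by adding a new variable, penalized by $\sqrt{\theta/\eta}$ times its absolute value. The Lipschitz constant does not decrease.
- **Kernel.** The map $P_Q$ is the direct sum of the identity on $\operatorname{Ker}\mathcal J$ and a map on its orthogonal complement. Requiring $\operatorname{Ker}\mathcal J=\{0\}$, as in [10], therefore leaves $\Lambda_Q(\theta)$ unchanged.

### 2.3 Contraction and Cycles

The contraction argument gives a sufficient condition for convergence. Our first result shows that this condition cannot be relaxed, even for the prescribed initialization $\beta^0=0$.

**Theorem 1** *Fix $\mathcal J,\eta,Q$ and $\rho\in(0,1)$.*

*(i) If $\rho\operatorname{Lip}(P_Q)<1$, then for all data with $L_\sigma\le\rho$, Algorithm 1 converges linearly to the unique fixed point of its iteration map.*

*(ii) If $\rho\operatorname{Lip}(P_Q)>1$, consider the sum of five copies of $J$ on $\mathcal H^5$. There are data with $L_\sigma=\rho$ for which Algorithm 1 satisfies $\beta^{t+2}=\beta^t\ne\beta^{t+1}$ for all $t\ge1$. The ratio $\mu/a$ can be prescribed anywhere in $[0,(1-\rho)/(2\rho))$.*

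Thus $1/\Lambda_Q(\theta)$ is the critical value of $L_\sigma$ for the class (1). The fixed point in (i) need not minimize (1).

### 2.4 Growth of the Lipschitz Constant

The following theorem is our main result.

**Theorem 2** *There are absolute constants $c,C>0$ such that the following hold for every $\theta\in(0,1]$.*

*(i) $\Lambda_1(\theta)=1$, and $\Lambda_Q(\theta)\le8\cdot2^{\theta Q/2}$ for every $Q$.*

*(ii) $\Lambda_Q(\theta)>1$ for every $Q\ge2$.*

*(iii) If $\theta Q\ge C$, then $\Lambda_Q(\theta)\ge e^{c\theta Q}$. More precisely, with $\eta=\lambda=1$, there are a penalty $\|\mathcal Jf\|_1$ with $\|\mathcal J\|^2=\theta$ and points $g,g'$ such that*

$$\|P_Q(g)-P_Q(g')\|\ge\max\big\{e^{c\theta Q}\|g-g'\|,\ c\theta^2\big\}.$$

*The dimensions of $\mathcal J$ and the norm of $g$ are at most $(Q/\theta)^C$.*

The second term in the maximum shows that the effect is not merely infinitesimal. For fixed $\theta$, an exponentially small change in the input can change the output by a constant.

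## 3 Some Algorithmic Consequences

In this section we discuss three ways in which one might try to stabilize Algorithm 1.

### 3.1 Increasing the Number of Inner Steps

On a fixed input, a longer inner loop eventually gives a more accurate projection. Its effect on worst-case convergence is the opposite. By Theorems 1 and 2, one inner step always gives convergence, and every $Q\ge2$ admits a cycle. For $Q\ge2$ the critical condition number is

$$\frac{\Lambda_Q(\theta)+1}{\Lambda_Q(\theta)-1},$$

which is $1+e^{-\Theta(\theta Q)}$ for large $\theta Q$. Reducing the inner step-size postpones the exponential growth only in proportion to $1/\theta$.

### 3.2 Adding a Strictly Convex Term

In [10] the term $\mu\|\beta\|^2$ serves as a preconditioner, and any $\mu>0$ makes the exact iteration a contraction. For Algorithm 1, the bound $L_\sigma\le a/(a+2\mu)$ and Theorem 1 show that the critical size of this term is

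$$\frac\mu a=\frac{\Lambda_Q(\theta)-1}{2}.$$

Every larger ratio guarantees convergence, and every smaller ratio admits a cycle. A guarantee for all penalties thus requires $\mu/a$ to be exponentially large in $\theta Q$.

### 3.3 Changing the Inner Update

A common variant of (2) replaces $\varphi(v,u)$ by the projection of $v+u$ on the unit ball, see [1]. The following elementary bound shows that the exponential growth is due to the normalization in $\varphi$.

**Proposition 1** *With the projected update, $\operatorname{Lip}(P_Q)\le1+\sqrt{\theta Q}$.*

## 4 Examples

We now describe the two families of penalties behind the lower bounds.

### 4.1 Scalar Blocks with Prescribed Drives

The main tool for Theorem 2 is that a few blocks can be given any sequence of drives, by coupling them weakly to polynomially many auxiliary blocks.

**Proposition 2** *Let $\eta=\lambda=1$, $Q\ge2$, $0<\varepsilon\le1$ and $M\ge1$. Let $J_0$ be an $m\times d$ matrix with $\|J_0\|\le1$, and let $\bar u^0,\dots,\bar u^{Q-1}\in[-M,M]^m$. There are $p\ge m$, a symmetric $p\times p$ matrix $S$ with $\|S\|\le\varepsilon$, and $g\in\mathbb R^d\times\mathbb R^p$ with the following property. For the operator*

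$$\mathcal J(f,f')=(J_0f,0)+Sf',$$

*with $p$ scalar blocks, the first $m$ drives in (2) equal $\bar u^q$ for all $q<Q$. Both $p$ and $\|g\|$ are bounded by a fixed polynomial in $m,M,Q,1/\varepsilon$.*

To see how this produces growth, consider a scalar block with $v$ close to $1$. A small negative drive makes the block absorb a perturbation of the residual. A small positive drive makes it hold what it has absorbed. A large positive drive erases the stored perturbation, which then returns to the residual.

Three blocks whose directions are $120^\circ$ apart can turn a planar perturbation $x$ into $-x/8$, and hence store $9x/8$. Two such triples, used alternately, repeat this gain.

### 4.2 Overlapping Group Lasso

Let $\Lambda_Q^{\mathrm{gr}}(\theta)$ be defined like $\Lambda_Q(\theta)$, but only over the penalties

$$J(\beta)=\sum_kw_k\|\beta_{I_k}\|,\qquad \mathcal J_k\beta=w_k\beta_{I_k},\quad w_k>0,$$

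which appear in [10, (17)]. The number of groups containing a variable is not restricted.

**Theorem 3** *For every $\theta\in(0,1]$, $\Lambda_Q^{\mathrm{gr}}(\theta)\to\infty$ as $Q\to\infty$. Consequently, for every $\rho\in(0,1)$ and every sufficiently large $Q$, there is a weighted overlapping group lasso problem with $L_\sigma=\rho$ on which Algorithm 1 enters a cycle of period two.*

The proof is independent of Proposition 2. It finds a slightly expansive example with two variables, and then shows that suitable groups can compose such examples within a single inner loop. The construction repeats some groups. They can be made distinct by adding to each a private variable whose entry in $g$ is zero.

## 5 Conclusions

The contraction theorem of [10] extends to all sum-of-norms penalties with a cold-started inner loop only when that loop has a single step. For longer loops the critical contraction factor is $1/\Lambda_Q(\theta)$, which decays exponentially in $\theta Q$. This is consistent with the error bounds of [11, 13], which allow oscillations at the scale of the inner error.

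We have not determined the best constant in the exponent, nor the growth rate of $\Lambda_Q^{\mathrm{gr}}(\theta)$. Our examples also leave open the behavior for total variation on a grid.

## A Proofs

We first record a fact about scalar blocks. For $v,v'\in[-1,1]$,

$$\varphi(v',u')-\varphi(v,u)=T(v'-v)+D(u'-u), \tag{3}$$

where $T=1/(1+|u'|)$, and $D$ is the average, over $s$ between $u$ and $u'$, of

$$\partial_s\varphi(v,s)=\frac{1-v\operatorname{sign}s}{(1+|s|)^2}.$$

Thus $T\in[0,1]$ and $D\in[0,2]$. In particular, if two scalar blocks start at zero and their drives always differ by at most $\xi$, their states differ by at most $2Q\xi$ up to step $Q$.

We begin with the threshold for the outer loop.

**Proof 1 (Theorem 1)** The affine map inside $P_Q$ in Algorithm 1 has Lipschitz constant $L_\sigma$, so (i) follows from the Banach fixed point theorem.

For (ii), take $\lambda=1$ and write $P=P_Q$. On $\mathcal H^5$ the truncated map acts componentwise, and we denote it by $P$ as well. Choose $g,g'$ with $\rho\|Pg-Pg'\|>\|g-g'\|$. For $h\in\mathcal H$ of large norm, set

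$$G=(g,\ h+sPh,\ 0,0,0),\qquad G'=(g',h,0,0,0),\qquad s=\frac{\langle g'-g,Pg'\rangle}{\|Ph\|^2}.$$

Let $k=G'-G$ and $w=PG'$. The choice of $s$ gives $k\perp w$. Let $d$ be the component of $PG-PG'$ orthogonal to $w$.

As $\|h\|\to\infty$ we have $\|Ph\|\to\infty$. Hence $sPh\to0$, and the first component of $w/\|w\|$ tends to zero. Since $P$ is Lipschitz (see Proof 2), it follows that $\|k\|\to\|g-g'\|$ and $\|d\|\to\|Pg-Pg'\|$. Fix $h$ such that $\|k\|<\rho\|d\|$.

We define a symmetric matrix $B$ on three orthogonal subspaces. On $\operatorname{span}\{d,k\}$, take $\|k\|/\|d\|$ times a symmetric isometry sending $d/\|d\|$ to $k/\|k\|$. Set $Bw=0$. On the remaining subspace, which has dimension at least two, take any symmetric map with extreme eigenvalues $\pm\rho$. Then

$$B\,PG=G'-G,\qquad B\,PG'=0.$$

Choose $\mu\in[0,1-\rho)$, $\Psi=((1-\mu)I-B)^{1/2}$, $y=\Psi^{-1}G$ and $\tau=1$. These data give $\sigma=1$ and $L_\sigma=\rho$, and Algorithm 1 becomes $\beta^t=P(B\beta^{t-1}+G)$. Starting from zero, its iterates are $PG,PG',PG,\dots$, and $PG\ne PG'$. Finally, $\mu/a=\mu/(1-\mu+\rho)$ takes every value in the stated interval. ∎

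Next we prove the upper bounds. In Proofs 2 to 5 we use the normalization $\eta=\lambda=1$.

**Proof 2 (Theorem 2(i))** The Jacobian of $u\mapsto u/(1+\|u\|)$ is symmetric with spectrum in $[0,1]$. The Jacobian of $P_1$ is therefore symmetric with spectrum in $[1-\theta,1]$, and $\Lambda_1(\theta)=1$.

For general $Q$, subtract the identities $(1+\|u\|)\varphi(v,u)=v+u$ for two pairs with $\|v\|,\|v'\|\le1$. This gives

$$\|\varphi(v',u')-\varphi(v,u)\|\le\|v'-v+u'-u\|+\|u'-u\|.$$

Let $z^q$ be the difference of the dual iterates for inputs $g'$ and $g$, and let $A=\mathcal J\mathcal J^T$. Applying the last inequality to each block, we obtain

$$\|z^{q+1}\|\le\|z^q-Az^q\|+\|Az^q\|+2\sqrt\theta\,\|g'-g\|.$$

Since $0\preceq A\preceq\theta I$, we have $\|z-Az\|^2+(2/\theta-1)\|Az\|^2\le\|z\|^2$. By Cauchy–Schwarz,

$$\|z-Az\|+\|Az\|\le\gamma\|z\|,\qquad \gamma=(1-\theta/2)^{-1/2}.$$

Summing the recursion and using $1+\theta/4\le\gamma\le2^{\theta/2}$, we conclude that

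$$\operatorname{Lip}(P_Q)\le1+2\theta\,\frac{\gamma^Q-1}{\gamma-1}\le8\cdot2^{\theta Q/2}.\qquad ∎$$

**Proof 3 (Proposition 1)** Let $e=g'-g$, let $z^q$ be the difference of the dual iterates, and set $x=e-\mathcal J^Tz^q$. Projections are nonexpansive, so

$$\|z^{q+1}\|^2\le\|z^q+\mathcal Jx\|^2\le\|z^q\|^2+2\langle e-x,x\rangle+\|x\|^2\le\|z^q\|^2+\|e\|^2.$$

Hence $\|\mathcal J^Tz^Q\|\le\sqrt{\theta Q}\,\|e\|$. ∎

We now construct the auxiliary blocks. Two *clocks* approximate a step function and a ramp. They drive $Q$ *timers*, whose outputs span all sequences on $\{1,\dots,Q-1\}$.

**Proof 4 (Proposition 2)** Set

$$\omega=\frac1{64Q^5},\qquad R=\frac9{\omega^2},\qquad \xi=\frac{\omega^2}{12QR}.$$

*Step 1: clocks and timers.* Consider scalar blocks starting at zero. The clocks $w=(w_1,w_2)$ have drives $(R,1/R)$. The timers $y=(y_0,\dots,y_{Q-1})$ have drives $\mathbf 1+Yw^q$, where row $i$ of $Y$ is $(-1-\omega i,\ \omega R)$. We allow an additional error of size at most $\xi$ in every drive.

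Without errors, $w_1^q=1-(1+R)^{-q}$ and $w_2^q=1-(1+1/R)^{-q}$. Therefore

$$|w_1^q-\mathbf 1_{q\ge1}|\le1/R,\qquad |Rw_2^q-q|\le Q^2/R.$$

Define the ideal drive of timer $i$ to be $1$ at $q=0$ and $\omega(q-i)$ for $q\ge1$. By (3), the actual drive differs from it by at most

$$3/R+2Q\xi(2+\omega R)+\xi\le\omega^2.$$

Under the ideal drive $u^s$ we have $y_i^1=1/2$ and $y_i^{s+1}=y_i^s+u^s-|u^s|y_i^{s+1}$, with $|u^s|\le\omega Q$ for $s\ge1$. Thus the ideal timer stays within $2\omega Q^2$ of $1/2$. Replacing $y_i^{s+1}$ by $1/2$ in the last term costs at most $2\omega^2Q^4$ in total. The errors in the drive cost at most $2Q\omega^2$. Hence the actual timers satisfy, for $1\le q<Q$,

$$\Big|y_i^q-\frac12-\omega\sum_{s=1}^{q-1}\Big(s-i-\frac{|s-i|}2\Big)\Big|\le4\omega^2Q^4. \tag{4}$$

Define $\Delta:\mathbb R^Q\to\mathbb R^{Q-1}$ by

$$(\Delta y)_1=2y_0,\qquad (\Delta y)_j=-(y_j-2y_{j-1}+y_{j-2})/\omega\quad(2\le j<Q).$$

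Then $\|\Delta\|\le6/\omega$. Taking second differences in (4) gives

$$|(\Delta y^q)_j-\mathbf 1_{q\ge j}|\le16\omega Q^4=\frac1{4Q}$$

for $j\ge2$. The same bound holds for $j=1$, because $|y_0^q-1/2|\le2\omega Q^2+2Q\omega^2$.

Let $H$ be the square matrix with columns $\Delta y^1,\dots,\Delta y^{Q-1}$. It is within $1/4$, in operator norm, of the triangular matrix of ones. The inverse of that matrix has norm at most $2$, so

$$\|H^{-1}\|\le4. \tag{5}$$

*Step 2: choosing the coupling.* Let $\kappa=\min\{\xi,\varepsilon^2\}/2$. Define $\bar v^0=0$ and $\bar v_k^{q+1}=\varphi(\bar v_k^q,\bar u_k^q)$. Let $F$ be the matrix with columns

$$F^q=\bar u^q-\bar u^0+(J_0J_0^T+\kappa I)\bar v^q,\qquad 1\le q<Q.$$

Then $\|F\|\le(2M+2)\sqrt{mQ}$. For an $m\times(Q-1)$ matrix $X$ with $\|X\|\le4\|F\|$, put $W=X\Delta$. Choose an integer $N$ of polynomial size such that, for all these $X$,

$$(\|W\|+\|Y\|)\sqrt{m+Q}\le\kappa\sqrt N/2.$$

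Run the timers and the clocks with the respective drives

$$\mathbf 1+Yw^q-\kappa y^q+W^T\bar v^q/N,\qquad (R,1/R)-\kappa w^q+Y^Ty^q/N. \tag{6}$$

The terms added to the drives of Step 1 are at most $3\kappa/2\le\xi$ in each entry. Hence the resulting matrix $H(X)$ satisfies (5), and it depends continuously on $X$. By Brouwer's theorem, $X\mapsto FH(X)^{-1}$ has a fixed point in the ball $\|X\|\le4\|F\|$. For this $X$,

$$Wy^q=F^q\qquad(1\le q<Q). \tag{7}$$

*Step 3: the penalty.* Take $m$ main blocks, $N$ copies of each timer and $N^2$ copies of each clock, so that $p=m+NQ+2N^2$. Define a symmetric matrix $E$ whose only nonzero entries are:

- $-W_{ki}/N$, between main block $k$ and each copy of timer $i$;
- $-Y_{il}/N^2$, between each copy of timer $i$ and each copy of clock $l$.

Then $\|E\|\le(\|W\|+\|Y\|)/\sqrt N\le\kappa/2$. Thus $S=(\kappa I+E)^{1/2}$ satisfies $\|S\|\le\varepsilon$ and $\|S^{-1}\|\le\sqrt{2/\kappa}$.

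Let $r\in\mathbb R^p$ equal $\bar u^0$ on the main blocks, $1$ on the timers, and $R$ or $1/R$ on the respective clocks. Put $g=(0,S^{-1}r)$. The drives in (2) are

$$u^q=r-\big((J_0J_0^T\oplus0)+\kappa I+E\big)v^q.$$

All copies of a block have the same state. Suppose that at step $q$ the states are $\bar v^q,y^q,w^q$. Then the auxiliary drives are those in (6), and the main drives are

$$\bar u^0-(J_0J_0^T+\kappa I)\bar v^q+Wy^q=\bar u^q.$$

This equality is immediate for $q=0$ and follows from (7) otherwise. Induction on $q$ proves the claim. All parameters were chosen with polynomial bounds, and so $p$ and $\|g\|$ have polynomial bounds too. ∎

We can now prove the lower bounds.

**Proof 5 (Theorem 2(ii) and (iii))** Let $n_1,n_2,n_3\in\mathbb R^2$ be unit vectors with pairwise inner products $-1/2$, and put $n_{k+3}=n_k$. Let $e_k$ be the rotation of $n_k$ by $90^\circ$, and set $e=e_3$. Let $J_0$ have the six rows $\alpha n_k^T$, where $\alpha^2=\theta/12$. Then $\|J_0\|^2=\theta/4$.

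We apply Proposition 2 with $\varepsilon^2\le\theta/2$ and with drives specified below. This gives $\|\mathcal J\|^2\le\theta$, and equality can be restored by padding.

*Step 1: the difference equation.* Compare the inputs $g$ and $g'=g+t(e,0)$, with $t>0$ and dual iterates $v^q$ and $\tilde v^q$. Set

$$Z^q=\frac\alpha t(\tilde v^q-v^q),\qquad x^q=e-\sum_{k=1}^6Z_k^qn_k.$$

The first two coordinates of $P_Q(g')-P_Q(g)$ form the vector $tx^Q$. With the convention $n_k=0$ for $k>6$, equation (3) gives

$$Z_k^{q+1}=T_k^qZ_k^q+D_k^q\big(\alpha^2\langle n_k,x^q\rangle-(S^2Z^q)_k\big),\qquad Z^0=0. \tag{8}$$

For a small $h>0$, each main block receives one of three commands at each step:

| Command | Prescribed drive | Ideal value of $(T,D)$ |
|---|---|---|
| erase | $1/h$ | $(0,0)$ |
| hold | $h$ | $(1,0)$ |
| write | $-h$ | $(1,2)$ |

We choose $t$ as the smallest positive number for which some main drive, at some step $q<Q$, changes by exactly $h/2$. It exists by continuity, since the change at $q=0$ is $tJ_0e\ne0$. All main drives then change by at most $h/2$, and keep their signs.

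An erase leaves $1-v_k\le2h$, and each later step decreases $v_k$ by at most $2h$. By (3), the pair $(T_k^q,D_k^q)$ is therefore within $10nh$ of its ideal value, in each entry, provided that block $k$ is being erased or was erased during the last $n$ steps.

*Step 2: proof of (ii).* Let block $1$ write at step $Q-2$ and block $3$ write at step $Q-1$. Let all other commands be erases. Now let $h,\varepsilon\to0$.

The coefficient $D$ of the first write tends to $D_*=1$ if $Q=2$, and to $D_*=2$ otherwise. In the limit, the only nonzero entry of $Z^{Q-1}$ is

$$Z_1^{Q-1}=D_*\alpha^2\langle n_1,e\rangle\ne0.$$

Since $e\perp n_3$, the only nonzero entry of $Z^Q$ is then $Z_3^Q=\alpha^2Z_1^{Q-1}$. Hence $\|x^Q\|^2$ tends to $1+(Z_3^Q)^2>1$, which proves (ii).

*Step 3: the schedule for (iii).* Let $L=\lceil A/\theta\rceil$, where $A$ is an absolute constant to be chosen. A *period* consists of $n=6L+2$ steps:

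1. erase blocks $1,2,3$ in one step;
2. let blocks $1,2,3$ write in turn, for $L$ steps each;
3. erase blocks $4,5,6$ in one step;
4. let blocks $4,5,6$ write in turn, for $L$ steps each.

Main blocks not mentioned hold. We run $\lfloor(Q-1)/n\rfloor$ periods, preceded by between $1$ and $n$ steps that erase all six blocks, for a total of $Q$ steps.

With $S=0$ and ideal coefficients, $L$ writes of block $k$ add $(1-(1-\theta/6)^L)\langle n_k,x\rangle$ to $Z_k$. Define the *ideal period* by setting $S=0$, using the ideal coefficients on the main blocks, and replacing this increment by $\langle n_k,x\rangle$. On the auxiliary blocks we keep the actual factors $T_k^q\in[0,1]$.

We claim that for any $\delta>0$ there are $A$ and $c_0$, depending only on $\delta$, such that $h=\varepsilon=c_0\theta^2$ gives

$$\|Z^+_{\mathrm{actual}}-Z^+_{\mathrm{ideal}}\|\le\delta(1+\|Z\|) \tag{9}$$

over each period starting at $Z$.

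Indeed, replacing the six increments costs $O(e^{-A/6})(1+\|Z\|)$. Each single step, with actual or ideal coefficients, has a linear part of norm at most $1+2\theta$, and multiplies $1+\|Z\|$ by at most $1+2\theta$. The two versions of a step differ by at most $(20nh+2\varepsilon^2)(1+\|Z\|)$. Their accumulated difference is thus at most

$$n(20nh+2\varepsilon^2)e^{2n\theta}(1+\|Z\|).$$

Since $n\theta\le6A+8$, we obtain (9) by choosing first $A$ and then $c_0$. The same estimate gives $\|Z\|\le\delta$ after the initial erases.

*Step 4: the ideal period.* An ideal run of writes projects $x$ on $n_k^\perp=\mathbb Re_k$. Three consecutive runs therefore apply the map

$$\Pi x=e_3\langle e_3,e_2\rangle\langle e_2,e_1\rangle\langle e_1,x\rangle=-\tfrac18\ell(x)e,\qquad \ell(x)=-2\langle e_1,x\rangle.$$

Note that $\ell(e)=1$. Write $x^\circ=x-\ell(x)e$. The map $I-\Pi$ multiplies $\ell(x)$ by $9/8$ and preserves $x^\circ$.

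Let $X_1=\sum_{k=1}^3Z_kn_k$ and $X_2=\sum_{k=4}^6Z_kn_k$. The ideal period gives

$$X_1^+=(I-\Pi)(e-X_2),\qquad X_2^+=(I-\Pi)(e-X_1^+),\qquad x^+=\Pi(e-X_1^+).$$

Set $s=\ell(X_2)-9/17$ and $r=\|X_2^\circ\|+\|(Z_k)_{k>6}\|$. We obtain

$$s^+=\tfrac{81}{64}s,\qquad r^+\le r,\qquad \ell(x^+)=-\tfrac19\ell(X_2^+). \tag{10}$$

The six main entries of $Z^+$ are fixed affine functions of $X_2$. Thus $\|Z^+\|\le C_1(1+|s|+r)$ for an absolute constant $C_1$.

*Step 5: growth of the actual difference.* Put $C_2=4C_1+1$. We claim that, for a sufficiently small absolute $\delta$, the inequalities

$$|s|\ge\tfrac12,\qquad r\le|s|,\qquad \|Z\|\le C_2|s| \tag{11}$$

hold at both ends of every period, and that $|s^+|\ge\frac54|s|$.

They hold initially because $\|Z\|\le\delta$ and $9/17>1/2$. Assume (11) at the start of a period. The error in (9) is at most $\delta(2+C_2)|s|$. Moreover, $s$ and $r$ are Lipschitz functions of $Z$ with absolute constants. Since $81/64>5/4$, Step 4 gives

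$$|s^+|\ge\tfrac54|s|,\qquad r^+\le\tfrac54|s|,\qquad \|Z^+\|\le(4C_1+1)|s|$$

when $\delta$ is small. This proves the claim. In the same way, the last identity in (10) gives $|\ell(x^+)|\ge|s^+|/10-1$.

Let $s_*$ be the final value of $s$. When $\theta Q$ exceeds a large absolute constant, we have $|s_*|\ge20$ and

$$\|x^Q\|\ge\frac{|s_*|}{40}\ge\frac1{80}\Big(\frac54\Big)^{\lfloor(Q-1)/n\rfloor}\ge e^{c\theta Q}.$$

Since $\|g-g'\|=t$, this is the first inequality in (iii).

For the second, (11) and the single-step bounds give $1+\|Z^q\|\le C_3|s_*|$ for all $q\le Q$, with $C_3$ absolute. At a step where a main drive changes by $h/2$,

$$h/2\le t\big(\|J_0\|+\theta\|Z^q\|/\alpha\big)\le4C_3t|s_*|.$$

Hence $t\|x^Q\|\ge h/(320C_3)\ge c\theta^2$, after decreasing $c$ if necessary. The size bounds follow from Proposition 2 with $m=6$ and $M=1/h$. ∎

Finally we treat overlapping groups.

**Proof 6 (Theorem 3)** A sum of copies of a group penalty on disjoint variables is again a group penalty. The second assertion therefore follows from the first and Theorem 1.

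For a group penalty, consider the differential equation

$$\dot v_k=\mathcal J_kx-\|\mathcal J_kx\|v_k,\qquad x=g-\mathcal J^Tv,\qquad v(0)=0. \tag{12}$$

Its right side is locally Lipschitz, and each $v_k$ stays in the unit ball. For a fixed time $s>0$, we call $\Phi:g\mapsto x(s)$ a *flow map*. Variables belonging to no group are allowed, and are left unchanged.

With $\lambda=1$ and $\eta=s/Q$, iteration (2) agrees with Euler's method for (12) up to $O(\eta^2)$ per step. Thus $P_Q\to\Phi$ pointwise. By padding,

$$\liminf_{Q\to\infty}\Lambda_Q^{\mathrm{gr}}(\theta)\ge\Lambda_\infty:=\sup_\Phi\operatorname{Lip}(\Phi).$$

We show that $\Lambda_\infty=\infty$. We will use the following observation: replacing a group of weight $w$ by $n$ copies of weight $w/n$ divides its equation by $n$ and leaves the formula for $x$ unchanged.

*Step 1: every finite composition of flow maps is $\Lambda_\infty$-Lipschitz.* Let $\Phi,\tilde\Phi$ be flow maps on $\mathbb R^d$, with times $s,\tilde s$. We combine their groups in one system. Slow all groups of $\Phi$ by a factor $n$, and put $T=ns$.

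We delay the groups of $\tilde\Phi$ until time $T$, as follows. Fix $R>0$. To each such group, of weight $w$, add a new variable with input $e^{RT}$. Put this variable also in $n'$ singleton groups of weight $\sqrt{R/n'}$. Let $\zeta$ be its coordinate in $x$, let $\nu$ be its dual coordinate in the enlarged group, and let $V$ be the total contribution of the singletons to $\mathcal J^Tv$. Then

$$\zeta=e^{RT}-V-w\nu,\qquad \dot V=R\zeta-\sqrt{R/n'}\,|\zeta|V.$$

We take three successive limits on $[0,T+\tilde s]$, for a fixed input $g\in\mathbb R^d$. The original coordinates of $x$ remain bounded, uniformly in $n',R,n$.

First let $n'\to\infty$. The last equation becomes $\dot V=R\zeta$. The function $z=\zeta+w\nu$ then solves $\dot z=-Rz+Rw\nu$, with $z(0)=e^{RT}$. Since $|\nu|\le1$,

$$|\zeta(t)-e^{R(T-t)}|\le2w. \tag{13}$$

Next let $R\to\infty$. The part $\tilde v$ of the enlarged group's dual vector on the original coordinates has bounded forcing and a damping rate of at least $w|\zeta|$. For each $\delta>0$, (13) shows that $\tilde v\to0$ uniformly on $[0,T-\delta]$. Its norm grows by at most $O(\delta)$ on $[T-\delta,T]$. Hence $\tilde v\to0$ uniformly on $[0,T]$.

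After time $T$, (13) bounds $\zeta$, and therefore $\dot\nu$. The equation $\dot\zeta=-R\zeta-w\dot\nu$ gives

$$|\zeta(t)|=O\big(e^{-R(t-T)}+1/R\big).$$

By Gronwall's inequality, the original coordinates converge to those of a system in which the slowed groups act throughout, and the groups of $\tilde\Phi$ start from zero at time $T$. In that system $x(T)=\Phi(g)$.

Finally let $n\to\infty$. The slowed variables change by $O(1/n)$ on $[T,T+\tilde s]$, so $x(T+\tilde s)\to\tilde\Phi(\Phi(g))$.

Thus $\tilde\Phi\circ\Phi$ is an iterated pointwise limit of flow maps, with the added inputs fixed and the added outputs discarded. These operations preserve Lipschitz bounds. For a longer composition, apply this construction to the first two factors and extend the other factors by the identity on the new variables. Flow maps are continuous, so induction on the number of factors proves the claim.

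*Step 2: an expansive limit of flow maps.* On $\mathbb R^2$ take the group $\{1,2\}$ with weight $1$, and $n$ copies of $\{2\}$ with weight $1/n$. Run (12) for time $14n$. After rescaling time to $[0,14]$, the equations are

$$\dot v=n(x-\|x\|v),\qquad \dot\nu=x_2-|x_2|\nu,\qquad x=G-v,\qquad G=(g_1,g_2-\nu).$$

Assume $g_1>1$. Put $v_*=G/\|G\|$ and $x_*=G-v_*$, so that $x_*=\|x_*\|v_*$. We have

$$x-\|x\|v=-(1+\|x\|)(v-v_*)+(\|x_*\|-\|x\|)v_*.$$

Since $\big|\|x_*\|-\|x\|\big|\le\|v-v_*\|$ and $\|x\|\ge g_1-1$, it follows that

$$\langle v-v_*,\ x-\|x\|v\rangle\le-(g_1-1)\|v-v_*\|^2.$$

As $\dot v_*$ is bounded, $\|v-v_*\|\le e^{-n(g_1-1)t}+O(1/n)$. Hence these flow maps converge, locally uniformly on $\{g_1>1\}$, to the map $\Gamma$ obtained by setting $v=v_*$.

For $g_2>0$, this map is $\Gamma(g)=(1-1/\|G\|)G$, where $G=(g_1,y(14))$ and $y$ is the positive solution of

$$\dot y=-\Big(1-\frac1{\sqrt{g_1^2+y^2}}\Big)y\,(1-g_2+y),\qquad y(0)=g_2.$$

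These formulas are analytic in $g$ near $(2,0)$. With $E=\exp(-14(1-1/g_1))$ they give $y(14)=g_2E+O(g_2^2)$, and

$$\Gamma_1=g_1-1+\frac{g_2^2E^2}{2g_1^2}+O(g_2^3),\qquad \Gamma_2=g_2\Big(1-\frac1{g_1}\Big)E+O(g_2^2).$$

Differentiating in $g_1$ at $g_1=2$, we find

$$\partial_1\Gamma_1=1-g_2^2E^2+O(g_2^3),\qquad \partial_1\Gamma_2=-\tfrac32g_2E+O(g_2^2).$$

Thus $\|\partial_1\Gamma\|^2=1+\frac14g_2^2E^2+O(g_2^3)$. Fix $\varepsilon_0>0$ so small that

$$\gamma:=\|\partial_1\Gamma(2,\varepsilon_0)\|>1.$$

Both coordinates of $\Gamma(2,\varepsilon_0)$ are positive.

*Step 3: amplification.* For $r>0$, the map $\Gamma^{(r)}(g)=r\Gamma(g/r)$ is also a locally uniform limit of flow maps on its domain. To see this, multiply all weights by $r$ and divide the time by $r^2$.

Start with one variable, whose input is $2$, and differentiate with respect to this input. If a variable currently has value $z>0$ and derivative $z'$, apply $\Gamma^{(z/2)}$ to it and to a fresh variable with fixed input $z\varepsilon_0/2$. This produces two variables with positive values, whose derivatives form a vector of norm $\gamma|z'|$. Doing so successively for all current variables multiplies the norm of the full derivative by $\gamma$.

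After $N$ rounds the derivative has norm $\gamma^N$. Near the chosen input, the resulting map is a limit of finite compositions of flow maps. Step 1 gives $\gamma^N\le\Lambda_\infty$ for every $N$, and hence $\Lambda_\infty=\infty$. ∎
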